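# Herding and Boosting at the Entropy Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning algorithms build a convex combination of simple objects, one oracle call at a time. Examples include kernel herding, greedy training of shallow networks, and boosting. Their general dimension-free guarantee is an error of order $n^{-1/2}$ after $n$ calls, however small the dictionary of objects is. The orthogonal greedy algorithm attains the faster rate given by the metric entropy of the dictionary's convex hull, but its weights are signed and can be arbitrarily large. We show that convex weights attain this rate too. For every dictionary in a Hilbert space, our deterministic algorithm reaches error $\epsilon$ with a number of calls at most proportional to the entropy at scale $\epsilon/4$. The bound follows from a sharper log-determinant bound, for which we also prove a converse. The method extends to the maximum norm on $N$ coordinates at the cost of a factor $\log N$. In particular, a weak learner with edge $\gamma$ and a base class of VC dimension $d$ can be boosted to a weighted majority vote in $O(\gamma^{-2+2/(d+1)}\log N)$ calls. This matches the exponent in the lower bound of Alon, Gonen, Hazan and Moran.

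## 1 Introduction

A common way to use a large dictionary of functions is through an oracle that finds one element correlated with a given direction. The answers are then averaged. It often matters that this average is convex: a quadrature rule should be a probability distribution, a network should have controlled outer weights, and a vote should have a margin. Standard methods need on the order of $1/\epsilon^2$ calls for accuracy $\epsilon$ (Jones, 1992; Freund and Schapire, 1997; Bach et al., 2012). For many dictionaries, much shorter combinations exist (Matoušek et al., 1993; Makovoz, 1996). Can they be found with correspondingly few calls?

We answer this question with an algorithm that we call *volumetric mixing* (VolMix). It plays a game against the oracle, discards the directions that earlier answers already handle, and queries a center of the remaining ones (§3). Its cost is governed by a log-determinant capacity of the dictionary (§2), which it does not need to know.

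The closest results are those of Siegel and Xu (2022) and Li and Siegel (2024), who prove entropy rates for the orthogonal greedy algorithm. Siegel and Xu also show that its iterates cannot be bounded in variation norm. For kernel herding with convex weights, the general infinite-dimensional guarantee is $n^{-1/2}$, even with full reoptimization of the weights (Bach et al., 2012; Lacoste-Julien et al., 2015). Faster rates are known for particular one-dimensional kernels (Wirth et al., 2023; Denktaş, 2026). Other work on positive quadrature studies the reweighting of given or sampled nodes (Tsuji and Tanaka, 2021; Hayakawa et al., 2022; see also Hayakawa, 2026).

In boosting, Alon et al. (2021) show that $\widetilde O(1/\gamma)$ calls suffice for base classes of bounded VC dimension if complex aggregation rules are allowed. For weighted majorities of halfspaces in $\mathbb R^d$, they prove that $\widetilde\Omega_d(\gamma^{-2+2/(d+1)})$ calls are necessary. To our knowledge, the best upper bound for weighted majorities has remained $O(\gamma^{-2}\log N)$.

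We use the reduction from games to best responses of Freund and Schapire (1999), with the positive-response oracle of Miryoosefi et al. (2019). Discarding directions and choosing the weights afterwards appears in totally corrective boosting (Warmuth et al., 2006) and in accuracy certificates (Nemirovski et al., 2010). Our potential is a weighted, regularized volumetric barrier (Vaidya, 1996; Lee and Sidford, 2014; Lee et al., 2015). We analyze it by a midpoint comparison, as in the inscribed ellipsoid method (Tarasov et al., 1988). The bounds for those geometric methods scale with the dimension. What is new here is a dimension-free analysis, and a barrier whose underlying norm moves with the query.

The paper makes three contributions: (1) an algorithm with convex weights that attains the entropy rate for every dictionary in a Hilbert space, with a converse (§3.2); (2) an extension to the maximum norm, with a polynomial-time version (§3.3–3.4); and (3) optimal exponents for positive quadrature, shallow networks and boosting (§4). Proofs are in the appendices.

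## 2 Setup and preliminaries: Defining the mixing problem

A *dictionary* is a bounded subset $D$ of a real Hilbert space, and its elements are *atoms*. The error of a point is measured by a nonempty convex set $\Lambda$ of *tests*:
$$g(x)=\sup_{\lambda\in\Lambda}\langle\lambda,x\rangle .$$
In the *Euclidean case*, $\Lambda$ lies in the unit ball. The whole ball gives $g(x)=\|x\|$. Its intersection with the polar of a convex cone gives the distance to that cone (Abernethy et al., 2011). In the *simplex case*, $\Lambda$ is the probability simplex $\Delta_N\subset\mathbb R^N$ with $N\ge2$, so $g(x)=\max_i x_i$.

The algorithm sees the dictionary only through an oracle.

> **Oracle of level $b$.** Given $\lambda\in\Lambda$, return some $z\in D$ with $\langle\lambda,z\rangle\le b$.

The answer may depend on the history, and $b$ need not be known. A *best-response oracle*, which minimizes $\langle\lambda,z\rangle$ over $D$, has level $\inf_{x\in\operatorname{conv}D}g(x)$. A *positive-response oracle* has level $0$.

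> **Mixing problem.** Find a convex combination $\bar z$ of the oracle's answers with $g(\bar z)\le b+\epsilon$.

We measure the size of a dictionary by its *capacity*,
$$\Gamma_D(\epsilon)=\sup\ \ln\det\Big(I+\epsilon^{-2}\sum_s u_s z_sz_s^\top\Big).$$
The supremum is over finite lists of atoms $z_s\in D$ and probability vectors $u$. This is a form of the information gain of Srinivas et al. (2010). For $D\subset\mathbb R^N$, let $\Gamma^\infty_D(\epsilon)$ be the supremum over $q\in\Delta_N$ of the capacity under the inner product $\sum_iq_ix_iy_i$.

Let $\mathcal N(K,\delta)$ be the least number of balls of radius $\delta$ that cover $K$. Let $w_j(D)=\inf_{\dim E\le j}\sup_{z\in D}\operatorname{dist}(z,E)$ be the Kolmogorov widths.

**Lemma 2.1.** *Let all atoms have norm at most $B$.*

*(a) $\Gamma_D(\epsilon)\le B^2/\epsilon^2$. If $D$ spans $r$ dimensions, then $\Gamma_D(\epsilon)\le r\ln(1+B^2/(r\epsilon^2))$.*

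*(b) $\Gamma_D(\epsilon)\le 2\ln\mathcal N(\operatorname{conv}(\pm D),\epsilon/2)+1$.*

*(c) If $w_j(D)\le A(j+1)^{-a}$ for all $j\ge0$, where $a>0$, and $\epsilon\le A$, then $\Gamma_D(\epsilon)\le6(1+2a)(A/\epsilon)^{2/(1+2a)}$.*

## 3 Approach, algorithm, and analysis

We first describe the main ideas. Suppose that queries $\lambda_1,\dots,\lambda_t$ have received answers $z_1,\dots,z_t$. Define the *slacks* and the set of *surviving tests* by
$$a_s(\lambda)=\langle\lambda-\lambda_s,z_s\rangle,\qquad \Lambda_t=\{\lambda\in\Lambda:\ a_s(\lambda)\ge\epsilon\text{ for all }s\le t\}.$$
A no-regret learner makes the uniform average of the slacks small for every test. We need only *some* weighted average to be small, and for that it suffices to make $\Lambda_t$ empty.

To do so, we construct a potential on $\Lambda_t$ with two properties. Its minimum rises by a constant after each call, and its range is controlled by the capacity.

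### 3.1 Solving the game by discarding tests

The following scheme takes a sequence of bounded potentials $\Phi_t:\Lambda_t\to\mathbb R$, where $\Phi_t$ depends on the first $t$ rounds.

> **Algorithm 1: VolMix**
>
> 1. Set $t=0$ and $\Lambda_0=\Lambda$.
> 2. While $\Lambda_t\ne\emptyset$:
>    - choose $\lambda_{t+1}\in\Lambda_t$ with $\Phi_t(\lambda_{t+1})\le\inf\Phi_t+1/250$;
>    - call the oracle at $\lambda_{t+1}$ to get $z_{t+1}$, and increase $t$ by one.
> 3. Return a minimizer $\bar z$ of $g$ over $\operatorname{conv}\{z_1,\dots,z_t\}$.

Put $c_0=\ln(1+\frac1{8e})>0.044$. The property we require of the potentials is
$$\Phi_{t+1}(\lambda^+)+\Phi_t(\lambda_{t+1})\ \ge\ 2\Phi_t\Big(\frac{\lambda^++\lambda_{t+1}}2\Big)+c_0\qquad\text{for all }\lambda^+\in\Lambda_{t+1}.\tag{1}$$

**Lemma 3.1.** *If Algorithm 1 halts, then $g(\bar z)\le b+\epsilon$. If (1) holds in the first $t$ rounds and $\Lambda_t\neq\emptyset$, then $\inf\Phi_t\ge\inf\Phi_0+t/25$.*

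### 3.2 The barrier and main result

We work in coordinates on $\mathbb R^N$. For $u\in\mathbb R_+^t$ and $q\in\mathbb R^N_+$, with $Q=\operatorname{diag}(q)$, define
$$F_t(q,u)=\ln\det\Big(I+Q^{1/2}\Big(\sum_{s\le t}u_sz_sz_s^\top\Big)Q^{1/2}\Big),\qquad X_t(\lambda,u)=\sum_{s\le t}u_sa_s(\lambda)^2 .$$
In the Euclidean case we always take $q=\mathbf 1$, using an orthonormal basis for the finitely many vectors involved. For a parameter $\rho>0$, the *barrier* is
$$\Psi_t(\lambda,q)=\sup_{u\ge0}\big[F_t(q,u)-\rho X_t(\lambda,u)\big].$$

All our upper bounds rest on the next lemma, which transfers weights from the midpoint of a segment to its endpoints.

**Lemma 3.2.** *Let $\lambda^\pm=\lambda\pm\xi$ both lie in $\Lambda_t$. Let $u\ge0$, $q>0$ and $\theta\in[-1,1]^N$. Put $q_i^\pm=q_ie^{\pm\theta_i}$ and $\chi=\sum_i\xi_i^2/q_i$.*

*(a) There are $u^\pm\in\mathbb R_+^t$ such that*
$$F_t(q^+,u^+)+F_t(q^-,u^-)\ge2F_t(q,u),\qquad X_t(\lambda^+,u^+)+X_t(\lambda^-,u^-)\le2X_t(\lambda,u).$$

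*(b) If $\lambda^-=\lambda_{t+1}$ and $\lambda^+\in\Lambda_{t+1}$, there are $u^+\in\mathbb R_+^{t+1}$ and $u^-\in\mathbb R_+^t$ such that*
$$F_{t+1}(q^+,u^+)+F_t(q^-,u^-)\ge2F_t(q,u)+c_0,$$
$$X_{t+1}(\lambda^+,u^+)+X_t(\lambda^-,u^-)\le2X_t(\lambda,u)+\chi/2 .$$

When $q=\mathbf 1$, the loss $\chi/2$ equals $\|\xi\|^2/2$, and a quadratic regularizer pays for it.

**Theorem 3.3.** *In the Euclidean case, let $\rho\ge\Gamma_D(\epsilon)$ and*
$$\Phi_t(\lambda)=\tfrac\rho4\|\lambda\|^2+\Psi_t(\lambda,\mathbf 1).$$
*Then Algorithm 1 solves the mixing problem with at most $32\rho+1$ calls.*

By Lemma 2.1, this one bound contains the $O(1/\epsilon^2)$ bound of gradient descent, the $O(r\log(1/\epsilon))$ bound of cutting-plane methods, and the entropy bound. The capacity is also necessary, up to constants and an additive logarithm.

**Theorem 3.4.** *Let $\Lambda$ be the unit ball. Let $D$ be convex and symmetric, with atoms of norm at most $B$, and let $\epsilon\le B$. Against any algorithm, a positive-response oracle can ensure that every convex combination of its first $n$ answers has norm greater than $\epsilon$, provided that*
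$$1\le n\le\tfrac13\Gamma_D(31\epsilon)-\ln(B/\epsilon)-1 .$$

### 3.3 Removing the Euclidean assumption

On the simplex, the natural regularizer is $\operatorname{KL}(\lambda)=\sum_i\lambda_i\ln(N\lambda_i)\in[0,\ln N]$. It pays for the loss $\chi$ whenever $q\ge\lambda$ coordinatewise. However, a fixed $q$ that dominates every test has mass at least $N$. We therefore let $q$ depend on the test and charge for its mass.

**Theorem 3.5.** *In the simplex case, let $\rho\ge\Gamma_D^\infty(\epsilon)$ and*
$$\Phi_t(\lambda)=14\rho\operatorname{KL}(\lambda)+\sup_{u\ge0,\ q\ge\lambda,\ q>0}\Big[F_t(q,u)-\rho\|q\|_1\big(1+2X_t(\lambda,u)\big)\Big].$$
*Then Algorithm 1 solves the mixing problem with at most $400\rho\ln N+1$ calls.*

If $D\subset[-1,1]^N$, then $\Gamma^\infty_D(\epsilon)\le1/\epsilon^2$. So, up to a constant, this bound is never worse than that of multiplicative weights.

### 3.4 Efficient implementation

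The supremum in Theorem 3.5 is not a jointly concave problem, and we do not claim that it can be computed efficiently. We can avoid it by taking $q=\lambda+v_t$ for an explicit *floor* $v_t$.

Given a budget of $n$ calls, set
$$L=50(1+3\ln N),\qquad\rho=n/L,\qquad\bar u=1/(\rho\epsilon^2),\qquad v_0=0 .$$
After receiving $z_t$, start from $v=v_{t-1}$. While some coordinate $i$ has $\frac{\partial F_t}{\partial q_i}(v,\bar u\mathbf 1)>\rho$, add $1/\rho$ to $v_i$. Call the result $v_t$.

**Theorem 3.6.** *In the simplex case, let $n>50\,\Gamma_D^\infty(\epsilon/L)$ and*
$$\Phi_t(\lambda)=3\rho\operatorname{KL}(\lambda)+\Psi_t(\lambda,\lambda+v_t).$$
*Then Algorithm 1 solves the mixing problem with at most $n$ calls and at most $n$ floor increments. This potential and that of Theorem 3.3 are convex.*

**Running time.** Evaluating $\Psi_t$ is a concave maximization over the box $[0,1/(\rho\epsilon^2)]^t$. Each query in Theorems 3.3 and 3.6 thus comes from a convex program, solved to constant additive accuracy. When $\Lambda$ is the unit ball, projecting a test onto the span of the answers preserves its slacks and does not increase its norm. The algorithm then needs only the Gram matrix of the answers.

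For the ball and the simplex, we may stop once no test has all slacks at least $2\epsilon$, which replaces $\epsilon$ by $2\epsilon$ in the guarantee. Until then, $\Lambda_t$ contains a copy of $\Lambda$ scaled by $\epsilon/(2B)$, where $B\ge\epsilon$ bounds $|\langle\lambda,z\rangle|$. The ellipsoid method (Grötschel et al., 1988) then implements each round in time polynomial in the budget, $B/\epsilon$ and, for the simplex, $N$.

**Unknown capacity.** The first claim of Lemma 3.1 holds for any parameters. We can therefore try budgets $1,2,4,\dots$ and abandon each run that exceeds its budget. This changes the bounds by a constant factor.

## 4 Applications

### 4.1 Convex approximation and quadrature

Let $\mathcal G$ be compact and let $f$ lie in its closed convex hull. For $D=\mathcal G-f$, a best-response oracle has level $0$. Moreover, $w_j(D)\le2w_j(\mathcal G)$ and $D\subset2K$, where $K=\overline{\operatorname{conv}}(\pm\mathcal G)$. Theorem 3.3 and Lemma 2.1 give the following.

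**Corollary 4.1.** *With at most $64\ln\mathcal N(K,\epsilon/4)+33$ calls, VolMix finds a convex combination of the returned elements of $\mathcal G$ within distance $\epsilon$ of $f$. If $w_j(\mathcal G)=O(j^{-a})$, its error with a budget of $n$ calls is $O(n^{-1/2-a})$.*

The last exponent is optimal even for best-response oracles, by the example of Siegel and Xu (2022). Take the orthogonal atoms $j^{-a}\mathbf e_j$ together with $0$, and let $f$ be the average of the first $2n$ atoms. Any combination of $n$ atoms misses $n$ of these coordinates, so its error is at least $\sqrt n\,(2n)^{-1-a}$.

**Kernel quadrature.** Take $\mathcal G=\{k(x,\cdot):x\in\mathcal X\}$ for a continuous kernel on a compact space, and let $f$ be the mean embedding of any distribution on $\mathcal X$. As in herding, a call minimizes a combination of $f$ and kernel sections over $\mathcal X$. The output is a probability distribution, and its error is the maximum mean discrepancy.

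- For a Matérn kernel of smoothness $\nu$ on $\mathcal X\subset[0,1]^d$, interpolation on a grid gives $w_j=O(j^{-\nu/d})$ (Wendland, 2005, Chapter 11). The error is $O(n^{-1/2-\nu/d})$, uniformly over domains and targets. For the uniform target on the cube, this is optimal even among signed rules (Novak, 1988).
- If $k(x,y)=\sum_i\sigma_i\phi_i(x)\phi_i(y)$ with uniformly bounded $\phi_i$ and $0\le\sigma_i=O(i^{-\beta})$, where $\beta>1$, then $w_j^2=O(j^{1-\beta})$. The error is $O(n^{-\beta/2})$. The eigenvalue-tail bound of Hayakawa et al. (2022), who use samples in place of an oracle, gives $O(n^{(1-\beta)/2})$.

**Shallow networks.** For the $\mathrm{ReLU}^k$ dictionary in $L^2$ of the unit ball of $\mathbb R^d$, with $d\ge2$, the entropy numbers of $K$ have order $n^{-1/2-(2k+1)/(2d)}$ (Siegel and Xu, 2024). Applied to $\pm\mathcal G$, Corollary 4.1 attains this error for every $f\in K$ with $n$ calls. The outer weights have $\ell_1$ norm at most one.

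### 4.2 Boosting by weighted majority

Let $(x_i,y_i)_{i\le N}$ be a sample with labels $\pm1$. Given $\lambda\in\Delta_N$, a weak learner with edge $\gamma$ returns a $\pm1$-valued hypothesis $h\in\mathcal B$ with $\sum_i\lambda_iy_ih(x_i)\ge\gamma$.

For $A,d\ge1$, call $\mathcal B$ *$(A,d)$-coverable* if the following holds for every distribution on the sample and every $\delta\in(0,1]$. There are at most $(A/\delta)^d$ hypotheses such that each $h\in\mathcal B$ disagrees with one of them with probability at most $\delta$.

Haussler's (1995) packing bound $e(d+1)(2e/\delta)^d$ shows that classes of VC dimension $d$ are $(4e^2,d)$-coverable. Halfspaces in $\mathbb R^d$ have shatter function $O(m^d)$, so they are $(O_d(1),d)$-coverable by the packing lemma (Matoušek, 1999, Chapter 5).

**Corollary 4.2.** *Let $\mathcal B$ be $(A,d)$-coverable. With*
$$O\big(A\,\gamma^{-2d/(d+1)}\ln N\big)$$
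*calls to the weak learner, VolMix finds convex weights $\alpha$ such that $y_i\sum_s\alpha_sh_s(x_i)\ge\gamma/2$ for all $i$. The polynomial-time version uses $O\big(A(\gamma^{-1}\ln N)^{2d/(d+1)}\big)$ calls. The implied constants are absolute.*

For halfspaces, both bounds match the exponent of $\gamma$ in the lower bound of Alon et al. (2021).

## 5 Conclusion

Convex weights can attain the entropy rate in every Hilbert space. In the maximum norm, they attain the uniform entropy rate up to a factor $\log N$ in the number of calls. This also determines the exponent of the oracle complexity of boosting halfspaces by weighted majority.

These guarantees concern a new algorithm, with large constants, and do not apply to the classical herding or AdaBoost iterations. Two questions remain: whether Theorem 3.4 extends to best-response oracles for unknown subdictionaries, and whether the bound of Theorem 3.5 can be attained in polynomial time.

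# Supplementary Material

## A Proof of Lemma 2.1

Fix atoms $z_s$ and a probability vector $u$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\sum_su_sz_sz_s^\top$. We must bound $\sum_i\ln(1+\sigma_i/\epsilon^2)$.

**Part (a).** We have $\sum_i\sigma_i\le B^2$. The first claim follows from $\ln(1+x)\le x$, and the second from Jensen's inequality.

**Part (b).** Let $V_k^2$ be the supremum of $\det G/k!$ over Gram matrices $G$ of $k$ atoms, with $V_0=1$. Expand the determinant in principal minors of the Gram matrix. Since $\sum_{|S|=k}\prod_{s\in S}u_s\le1/k!$, we get
$$e^{\Gamma_D(\epsilon)}\le\sum_{k\ge0}V_k^2\epsilon^{-2k}.\tag{2}$$

We now compare volumes, as Li and Siegel (2024) do. The symmetric convex hull of $k$ atoms has $k$-dimensional volume $2^k\sqrt{\det G}/k!$. It is covered by $\mathcal N=\mathcal N(\operatorname{conv}(\pm D),\epsilon/2)$ balls. Each meets the span of the atoms in volume at most $\omega_k(\epsilon/2)^k$, where $\omega_k=\pi^{k/2}/(k/2)!$.

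The duplication formula gives $k!\le2^k((k/2)!)^2$, so $\omega_k^2\,k!\le(2\pi)^k$. Hence $V_k^2\epsilon^{-2k}\le\mathcal N^2(\pi/8)^k$, and the sum in (2) is at most $2\mathcal N^2$.

**Part (c).** Let $\beta=1+2a$, $J=(A/\epsilon)^{2/\beta}\ge1$ and $j=\lceil J\rceil\le2J$. The variational characterization of eigenvalues gives $\sum_{i>m}\sigma_i\le w_m^2$ for every $m$. Taking $m=\lfloor i/2\rfloor$ yields $\sigma_i\le(2/i)w_m^2\le A^2(2/i)^\beta$. Thus $1+\sigma_i/\epsilon^2\le(3j/i)^\beta$ for $i\le j$, and
$$\sum_i\ln(1+\sigma_i/\epsilon^2)\le\beta\sum_{i\le j}\ln\frac{3j}i+\frac{w_j^2}{\epsilon^2}\le\beta j\ln(3e)+J\le6\beta J.\qquad\square$$

## B Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** If $\Lambda_t=\emptyset$, then $\sup_{\lambda\in\Lambda}\min_{\alpha\in\Delta_t}\sum_s\alpha_sa_s(\lambda)\le\epsilon$. By the minimax theorem, a single $\alpha\in\Delta_t$ has $\sum_s\alpha_sa_s(\lambda)\le\epsilon$ for all $\lambda\in\Lambda$. Therefore
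$$g\Big(\sum_s\alpha_sz_s\Big)\le\sum_s\alpha_s\langle\lambda_s,z_s\rangle+\epsilon\le b+\epsilon .$$
For the second claim, the midpoint in (1) lies in the convex set $\Lambda_t$. So every $\lambda^+\in\Lambda_{t+1}$ satisfies
$$\Phi_{t+1}(\lambda^+)\ge2\inf\Phi_t+c_0-\big(\inf\Phi_t+\tfrac1{250}\big)\ge\inf\Phi_t+\tfrac1{25}.\qquad\square$$

**Proof of Lemma 3.2(a).** For $s\le t$, put $\delta_s=\langle\xi,z_s\rangle/a_s(\lambda)$. Then $a_s(\lambda^\pm)=a_s(\lambda)(1\pm\delta_s)$. Both are positive, so $|\delta_s|<1$. Define
$$u_s^\pm=u_se^{\mp\delta_s}.$$
Let $Z$ have columns $z_1,\dots,z_t$. By the Cauchy–Binet formula,
$$e^{F_t(q,u)}=\sum_{|R|=|S|}\det(Z_{R,S})^2\prod_{i\in R}q_i\prod_{s\in S}u_s .$$
Each term is the geometric mean of the corresponding terms for $(q^+,u^+)$ and $(q^-,u^-)$. The Cauchy–Schwarz inequality gives the claim for $F_t$.

For $X_t$, consider
$$\varphi(\delta)=\frac{(1+\delta)^2e^{-\delta}+(1-\delta)^2e^{\delta}}2=\sum_{j\ge0}\frac{4j^2-6j+1}{(2j)!}\,\delta^{2j}.$$
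The coefficients with $j\ge2$ are positive, so $\varphi$ is convex as a function of $\delta^2$. Also $\varphi(0)=1$ and $\varphi(1)=2/e<3/4$. Hence $\varphi(\delta)\le1-\delta^2/4$ on $[-1,1]$, and
$$X_t(\lambda^+,u^+)+X_t(\lambda^-,u^-)=2\sum_su_sa_s(\lambda)^2\varphi(\delta_s)\le2X_t(\lambda,u)-\frac12\sum_su_s\langle\xi,z_s\rangle^2.\tag{3}$$

**Proof of Lemma 3.2(b).** Keep these weights and write $z=z_{t+1}$. Since $\lambda^-=\lambda_{t+1}$, we have $a_{t+1}(\lambda^+)=2\langle\xi,z\rangle$. This is positive, so $z\ne0$. Define
$$M=Q^{-1}+\sum_{s\le t}u_sz_sz_s^\top,\qquad u_{t+1}^+=\frac1{8\,z^\top M^{-1}z}.$$
Let $M_+$ be the same matrix formed from $q^+$ and $u_1^+,\dots,u_t^+$. Every weight has changed by a factor of at most $e$, so $M_+\preceq eM$. By the matrix determinant lemma, the new atom raises $F_t(q^+,u^+)$ by
$$\ln\big(1+u_{t+1}^+\,z^\top M_+^{-1}z\big)\ge\ln\big(1+\tfrac1{8e}\big)=c_0 .$$
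By the Cauchy–Schwarz inequality, it raises $X_t(\lambda^+,u^+)$ by
$$4u_{t+1}^+\langle\xi,z\rangle^2\le\tfrac12\xi^\top M\xi=\frac\chi2+\frac12\sum_{s\le t}u_s\langle\xi,z_s\rangle^2 .$$
The last sum cancels the one in (3). $\square$

## C Proofs of Theorems 3.3, 3.5 and 3.6

For $\kappa,x\ge0$ we have $\ln(1+\kappa x)\le\max\{1,\kappa\}\ln(1+x)$. Apply this to each eigenvalue after normalizing the weights. For every $\eta>0$, it gives the following bounds in the Euclidean and simplex cases, respectively:
$$F_t(\mathbf 1,u)\le\max\{1,\eta^2\|u\|_1\}\,\Gamma_D(\eta),\qquad F_t(q,u)\le\max\{1,\eta^2\|q\|_1\|u\|_1\}\,\Gamma^\infty_D(\eta).\tag{4}$$
We also use that $X_t(\lambda,u)\ge\epsilon^2\|u\|_1$ for $\lambda\in\Lambda_t$. When verifying (1), we write $\lambda^-=\lambda_{t+1}$ and $\lambda^\pm=\lambda\pm\xi$.

### C.1 Proof of Theorem 3.3

By (4) with $\eta=\epsilon$, we have $F_t(\mathbf 1,u)\le\rho(1+X_t(\lambda,u))$ on $\Lambda_t$. Hence $0\le\Phi_t\le5\rho/4$.

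Apply Lemma 3.2(b) with $q=\mathbf 1$ and $\theta=0$, and take the supremum over $u$:
$$\Psi_{t+1}(\lambda^+,\mathbf 1)+\Psi_t(\lambda^-,\mathbf 1)\ge2\Psi_t(\lambda,\mathbf 1)+c_0-\tfrac\rho2\|\xi\|^2 .$$
Since $\|\lambda^+\|^2+\|\lambda^-\|^2=2\|\lambda\|^2+2\|\xi\|^2$, this proves (1). By Lemma 3.1, call $t+1$ is made only if $t/25\le5\rho/4$. $\square$

### C.2 Proof of Theorem 3.5

We first record some facts about the simplex. Let $\lambda^\pm\in\Delta_N$, $q\ge\lambda$ and $q>0$, and choose $\theta_i=\xi_i/q_i$. Since $|\xi_i|\le\lambda_i\le q_i$, we have $|\theta_i|\le1$ and $\chi\le1$. On $[-1,1]$ we have $1+x\le e^x\le1+x+x^2$. Together with $\sum_i\xi_i=0$, this gives
$$q^\pm\ge q\pm\xi\ge\lambda^\pm,\qquad\|q^\pm\|_1\le\|q\|_1+\chi.\tag{5}$$
The inequality $(1+x)\ln(1+x)+(1-x)\ln(1-x)\ge x^2$ gives
$$\operatorname{KL}(\lambda^+)+\operatorname{KL}(\lambda^-)-2\operatorname{KL}(\lambda)\ge\sum_{i:\lambda_i>0}\xi_i^2/\lambda_i\ge\chi.\tag{6}$$

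**Range.** Let $S$ denote the bracket in the definition of $\Phi_t(\lambda)$. Write $y=\|q\|_1\ge1$ and $X=X_t(\lambda,u)$. By (4), $F_t(q,u)\le\rho(1+yX)$, so
$$S\le\rho(1-y-yX)\le0.\tag{7}$$
Taking $u=0$ and $q\downarrow\lambda$ shows that $\sup S\ge-\rho$. Hence $-\rho\le\Phi_t\le14\rho\ln N$.

**Progress.** At the midpoint $\lambda$, we may restrict the supremum to pairs $(q,u)$ with $S\ge-2\rho$. By (7), these pairs have $y\le3$ and $X\le2$.

Apply Lemma 3.2(b) to such a pair. By (5), the resulting pairs are admissible for $\Phi_{t+1}(\lambda^+)$ and $\Phi_t(\lambda^-)$. Their brackets satisfy
$$\begin{aligned}S^++S^-&\ge2F_t(q,u)+c_0-\rho(y+\chi)(2+4X+\chi)\\&=2S+c_0-\rho\chi\,(y+2+4X+\chi)\\&\ge2S+c_0-14\rho\chi .\end{aligned}$$
Add $14\rho$ times (6), and then take the supremum over $(q,u)$. This proves (1). By Lemma 3.1, call $t+1$ is made only if $t\le25\rho(1+14\ln N)\le400\rho\ln N$. $\square$

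### C.3 Proof of Theorem 3.6

Throughout, $t\le n$. Let $r_i=(z_{1,i},\dots,z_{t,i})^\top$ and $U=\operatorname{diag}(u)$. For $u>0$,
$$F_t(q,u)=\ln\det U+\ln\det\Big(U^{-1}+\sum_iq_ir_ir_i^\top\Big),\qquad\frac{\partial F_t}{\partial q_i}=r_i^\top\Big(U^{-1}+\sum_jq_jr_jr_j^\top\Big)^{-1}r_i .$$
This derivative is nonnegative, nondecreasing in $u$ and nonincreasing in $q$. These properties extend to $u\ge0$ by continuity.

**The floor is small.** By the matrix determinant lemma, each increment raises $F_t(v,\bar u\mathbf 1)$ by at least $\ln2$. Adding an atom does not lower it. Using (4) with $\eta=\epsilon/L$, we have at every stage
$$\rho\|v\|_1\ln2\le F_t(v,\bar u\mathbf 1)<\frac n{50}\max\Big\{1,\frac{\|v\|_1}L\Big\}.$$
Since $n=\rho L$, this rules out $\|v\|_1>L$. So there are at most $\rho L=n$ increments, and $F_t(v_t,\bar u\mathbf 1)<n/50$.

**Range.** Let $\lambda\in\Lambda_t$. We have $\partial F_t/\partial u_s\le1/u_s$, whereas $\rho a_s(\lambda)^2\ge1/\bar u$. The supremum defining $\Psi_t$ can therefore be restricted to $u\le\bar u\mathbf 1$.

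For these $u$ and all $q\ge v_t$, the stopping rule for the floor gives $0\le\partial F_t/\partial q_i\le\rho$. Thus $\Psi_t(\lambda,\cdot)$ is nondecreasing everywhere, and it is $\rho$-Lipschitz in $\ell_1$ on $\{q\ge v_t\}$. It follows that
$$0\le\Phi_t(\lambda)<3\rho\ln N+\rho+\frac n{50}=\frac n{25}.\tag{8}$$

**Progress.** Let $t<n$ and $\tau>0$. Apply Lemma 3.2(b) with $q=\lambda+v_t+\tau\mathbf 1$ and $\theta_i=\xi_i/q_i$:
$$\Psi_{t+1}(\lambda^+,q^+)+\Psi_t(\lambda^-,q^-)\ge2\Psi_t(\lambda,\lambda+v_t)+c_0-\rho\chi/2 .$$
By (5), the vectors $q^\pm-\lambda^\pm-v_t$ are nonnegative and have mass at most $\chi+N\tau$. Hence
$$\Psi_{t+1}(\lambda^+,q^+)\le\Psi_{t+1}(\lambda^+,q^++v_{t+1}-v_t)\le\Psi_{t+1}(\lambda^+,\lambda^++v_{t+1})+\rho(\chi+N\tau),$$
$$\Psi_t(\lambda^-,q^-)\le\Psi_t(\lambda^-,\lambda^-+v_t)+\rho(\chi+N\tau).$$
The total loss is at most $\frac52\rho\chi+2\rho N\tau$. Adding $3\rho$ times (6) and letting $\tau\to0$ proves (1). If $\Lambda_n$ were nonempty, Lemma 3.1 would give $\Phi_n\ge n/25$, contradicting (8).

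**Convexity.** Repeat the progress argument, here or in §C.1, for arbitrary $\lambda^\pm\in\Lambda_t$, using Lemma 3.2(a) and no new atom. It gives $\Phi_t(\lambda^+)+\Phi_t(\lambda^-)\ge2\Phi_t(\lambda)$. A bounded midpoint-convex function is convex. $\square$

## D Proof of Theorem 3.4

Write $\Gamma=\Gamma_D(31\epsilon)$. We may assume $\Gamma>3$, since otherwise the claim is empty. By (2) and $\sum_{k\ge0}2^{-k}<3$, there are $k\ge1$ atoms $x_1,\dots,x_k$ whose Gram matrix satisfies
$$\det G\ge\frac{e^\Gamma}3\,k!\,\Big(\frac{(31\epsilon)^2}2\Big)^k\ge\frac{e^\Gamma}3\big(13\epsilon\sqrt k\big)^{2k}.$$
Order them so that $x_1$ is the longest. Gram–Schmidt gives orthonormal vectors $\mathbf e_i$ and lengths $r_i=\langle x_i,\mathbf e_i\rangle>0$ with $\prod_ir_i^2=\det G$. Since $r_1\le B$,
$$\sum_{i=2}^k\log_3\frac{r_i}{13\epsilon\sqrt k}\ \ge\ \frac\Gamma{2\ln3}-\frac12-\log_3\frac B\epsilon\ \ge\ \frac\Gamma3-\ln\frac B\epsilon-1.\tag{9}$$

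The oracle constructs a vector $p=\mathbf e_1+\sum_{i\ge2}p_i\mathbf e_i$ with $|p_i|\le1/\sqrt k$, so that $\|p\|\le\sqrt2$. It fixes $p_2,\dots,p_k$ in successive phases.

In phase $i$, it maintains an interval $[c-\ell,c+\ell]$ for $p_i$, starting from $c=0$ and $\ell=1/\sqrt k$. While $r_i\ell\ge13\epsilon$, it answers the next query $\lambda$ as follows. Put
$$p'=\mathbf e_1+\sum_{1<j<i}p_j\mathbf e_j+c\,\mathbf e_i,\qquad y=\frac13\Big(x_i-\frac{\langle p',x_i\rangle}{r_1}x_1\Big).$$
We have $|\langle p',x_i\rangle|\le\sqrt2\,r_1$, and $D$ is convex and symmetric, so $\pm y\in D$. The oracle returns $\sigma y$, with the sign $\sigma$ chosen so that $\langle\lambda,\sigma y\rangle\le0$. It then keeps the outer third of the interval on which $\sigma(p_i-c)\ge\ell/3$. When the phase ends, it fixes $p_i$ at the center of the remaining interval.

Whatever the later coordinates are, this answer satisfies
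$$\langle p,\sigma y\rangle=\frac{\sigma r_i(p_i-c)}3\ge\frac{r_i\ell}9\ge\frac{13\epsilon}9>\sqrt2\,\epsilon .$$
So every convex combination of the answers has norm greater than $\epsilon$. Phase $i$ supplies at least $\log_3\big(r_i/(13\epsilon\sqrt k)\big)$ answers, and (9) completes the proof. $\square$

## E Proof of Corollary 4.2

Take the atoms $z_h=(-y_ih(x_i))_{i\le N}$. The weak learner is an oracle of level $-\gamma$. Solving the mixing problem with $\epsilon=\gamma/2$ gives the stated margin.

Fix $q\in\Delta_N$. Under the $q$-weighted inner product, $\|z_h\|=1$ and $\|z_h-z_{h'}\|^2=4\Pr_q[h\ne h']$. For $j\ge1$, the span of a cover at scale $\delta=Aj^{-1/d}$ gives $w_j^2\le4Aj^{-1/d}$. This bound is trivial if $\delta>1$. Hence $w_j\le\sqrt{8A}\,(j+1)^{-1/(2d)}$ for all $j\ge0$.

By Lemma 2.1(c), for $\eta\le1$,
$$\Gamma_D^\infty(\eta)\le12\big(8A/\eta^2\big)^{d/(d+1)}.$$
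Theorems 3.5 and 3.6 now give the two bounds. For the early stopping rule of §3.4, use $\epsilon=\gamma/4$. $\square$
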